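\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}^2}
\newcommand{\UN}[1]{\mathcal{U}_{#1}}
\newcommand{\tUN}[1]{\widetilde{\mathcal{U}}_{#1}}
\newcommand{\T}{{\sf T}}
\newcommand{\HH}{{\sf H}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}

\title{Joint approximate diagonalization by unitary transformations:\\
failure of Jacobi-type algorithms for every order of rotations}
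\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the rotations of a Jacobi-type algorithm on the unitary group can always be ordered so that the iterates converge to a stationary point. They cannot. We give five Hermitian $3\times3$ matrices for which, from almost every starting point, no sequence of Jacobi rotations converges to a stationary point of the joint diagonalization cost. On this example the gradient-based Jacobi algorithm drives the cost to its global maximum at a linear rate, while its iterates diverge. In the real case, the same algorithm is known to converge from every starting point.
\end{abstract}

\section{Introduction}
Given $A^{(1)},\ldots,A^{(L)}\in\CC^{n\times n}$, the joint approximate diagonalization problem is
\begin{equation}\label{eq:problem}
\max_{U\in\UN{n}} f(U),\qquad f(U)=\sum_{\ell=1}^{L}\|\diag(U^{\HH}A^{(\ell)}U)\|^2,
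\end{equation}
where $\UN{n}$ denotes the unitary group. It arises in blind source separation \cite{CS93} and in numerical linear algebra \cite{BBM93}.

The standard solvers are of Jacobi type. Each step replaces two columns of $U$ by the best orthonormal basis of their span, which is found from a $3\times3$ eigenvalue problem \cite{CS96}. What remains to be chosen is the order in which the pairs of columns are visited, and the known convergence guarantees come from choosing this order well.

On the orthogonal group, Ishteva, Absil and Van Dooren \cite{IAV13} proposed to select a pair that carries a fixed fraction of the gradient (the Jacobi-G algorithm). Li, Usevich and Comon \cite{LUC18} proved that this order gives global convergence\footnote{That is, from every starting point the whole sequence of iterates converges to one stationary point.} for real symmetric matrices and third-order tensors. Usevich, Li and Comon \cite{ULC20} extended Jacobi-G to $\UN{n}$. They showed that all accumulation points are stationary, and that the iterates converge if one accumulation point satisfies a regularity condition. They left global convergence open, and suggested that the order might not be the only issue in the complex case. The other global convergence theorems that we know of for such problems modify the rotation, by a proximal term or a safeguard \cite{LUC18,SLN23,LCDU26}.

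This leads to a question about the rotations themselves, which does not seem to have been studied. \emph{Given the matrices and a starting point, is there always some order in which the Jacobi rotations converge to a stationary point?} The order may be chosen with full knowledge of the problem and need not come from any rule. In the real case the answer is yes, by \cite{LUC18}.

Our contributions are as follows: (i) we show that in the complex case the answer is no, already for $n=3$ and for almost every starting point; (ii) we deduce that Jacobi-G is not globally convergent on $\UN{n}$ for any $n\ge3$, which settles the problem left open in \cite{ULC20}. Every local maximum of our example is global, and the Polyak--\L{}ojasiewicz inequality holds near the maxima. Moreover, every step has a unique optimal basis, so the divergence does not come from ties. Examples of nonconvergent block coordinate methods go back to Powell \cite{Pow73}; see also \cite{BP22}. They concern the cyclic order and specially constructed nonanalytic functions, whereas our cost is a quartic polynomial of the form \eqref{eq:problem} and the order is arbitrary.

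Section~\ref{sec:background} recalls the algorithms, presents the example and summarizes the results. Section~\ref{sec:geometry} describes the cost function modulo a circle symmetry. Section~\ref{sec:rotations} computes the Jacobi rotations near the maxima, and Section~\ref{sec:null} deals with exceptional starting points. The main results are proved in Section~\ref{sec:main}.

\section{Background, the example, and summary of results}\label{sec:background}

\subsection{Notation}
We write $(\cdot)^*$, $(\cdot)^{\T}$ and $(\cdot)^{\HH}$ for the conjugate, the transpose and the Hermitian transpose, and $\bu_1,\ldots,\bu_n$ for the columns of $U$. We identify $\CC$ with $\RR^2$, with the inner product $y\cdot y'=\Re(y^*y')$.

The cost does not change when columns are multiplied by unimodular numbers. We therefore regard $U$ as a point of the quotient $\tUN{n}=\UN{n}/\mathbb{T}^n$. Its tangent space is the sum of the real planes $E_{ij}$, $i<j$, generated by rotations of the columns $i$ and $j$. The Riemannian gradient is $\grad f(U)=U\Lambda(U)$ with $\Lambda$ skew-Hermitian, and $\Lambda_{ij}$ represents its component in $E_{ij}$. The words ``null'' and ``almost every'' refer to the Riemannian volume, which on $\UN{n}$ is the Haar measure.

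\subsection{Jacobi-type methods}\label{sec:jacobi}
A Givens rotation of the pair $(i,j)$ with angle $\theta$ multiplies $[\bu_i\ \bu_j]$ on the right by
\[
\Psi(\theta,\phi)=\begin{bmatrix}\cos\theta&-e^{\mathrm{i}\phi}\sin\theta\\ e^{-\mathrm{i}\phi}\sin\theta&\cos\theta\end{bmatrix}.
\]
By \cite{CS96} or \cite[Proposition 4.4]{ULC20}, the new value of $f$ is
\begin{equation}\label{eq:Gamma}
\br^{\T}\Gamma\br+\text{const},\qquad
\br=(\cos2\theta,\,-\sin2\theta\cos\phi,\,-\sin2\theta\sin\phi)^{\T},
\end{equation}
where the real symmetric matrix $\Gamma$ depends polynomially on $U$ and $U^*$. A \emph{Jacobi rotation} is a global maximizer of \eqref{eq:Gamma} with $0\le\theta\le\pi/4$. A \emph{Jacobi sequence} is any infinite sequence $U_0,U_1,\ldots$ in which $U_{k+1}$ is obtained from $U_k$ by a Jacobi rotation of some pair.

We call a pair \emph{optimal} at $U$ if $\theta=0$ is a maximizer. We call it \emph{regular} if, in addition, the largest eigenvalue of $\Gamma$ is simple. At a stationary point, $(i,j)$ is regular exactly when the Hessian is negative definite on $E_{ij}$ \cite[Section 4.3]{ULC20}. Two elementary facts will be used repeatedly.
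\begin{itemize}
\item[(F1)] Near a point where $(i,j)$ is regular, the Jacobi rotation defines an analytic map $J_{ij}$ on $\tUN{n}$ with $J_{ij}\circ J_{ij}=J_{ij}$. Its angle is $O(|\Lambda_{ij}|)$.
\item[(F2)] If a subsequence of a Jacobi sequence tends to $\overline U$ and the pair $(i,j)$ is rotated at each of its terms, then $(i,j)$ is optimal at $\overline U$.
\end{itemize}
The first is the perturbation theory of a simple eigenvector. The second holds because the gain of a Jacobi rotation is continuous in $U$ and tends to zero along the sequence.

A \emph{run of Jacobi-G} with parameter $0<\delta\le\sqrt2/n$ is a Jacobi sequence whose pairs satisfy
\begin{equation}\label{eq:G}
\sqrt2\,|\Lambda_{ij}(U_k)|\ge\delta\,\|\grad f(U_k)\|.
\end{equation}
The proof of \cite[Proposition 5.5]{ULC20} gives a constant $\kappa>0$ such that every run satisfies
\begin{equation}\label{eq:ascent}
f(U_{k+1})-f(U_k)\ge\kappa\,\|\grad f(U_k)\|^2 .
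\end{equation}

\begin{remark}
Convergence always means convergence in $\tUN{n}$. It makes no difference if permutations of the columns are factored out as well. Indeed, since $\theta\le\pi/4$, convergence modulo permutations forces the angles to tend to zero, and so implies convergence in $\tUN{n}$. Allowing maximizers with $\theta>\pi/4$ only relabels the columns.
\end{remark}

\subsection{The example and an overview of results}
Let $n=3$, let $M$ be a large parameter, and put
\begin{equation}\label{eq:example}
\begin{aligned}
A^{(1)}&=\begin{bmatrix}0&1&1+\mathrm{i}\\0&0&0\\0&0&0\end{bmatrix},&
A^{(2)}&=\frac1{\sqrt8}\begin{bmatrix}0&0&0\\0&0&2\\0&2&1\end{bmatrix},\\
A^{(3)}&=\frac1{\sqrt{56}}\begin{bmatrix}0&0&0\\0&0&7\mathrm{i}\\0&-7\mathrm{i}&2\end{bmatrix},\quad&
A^{(4)}&=\sqrt{M-\tfrac{11}{56}}\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix}.
\end{aligned}
\end{equation}
If $A^{(1)}=H_1+\mathrm{i}H_2$ with $H_1,H_2$ Hermitian, then replacing $A^{(1)}$ by $H_1$ and $H_2$ does not change $f$. So the example may also be viewed as five Hermitian matrices. We prove the following.
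\begin{itemize}
\item Theorem~\ref{thm:main}: from almost every $U_0$, no Jacobi sequence converges to a stationary point. In particular, the iterates diverge for every order that uses each pair infinitely often.
\item Theorem~\ref{thm:G}: from almost every $U_0$, every run of Jacobi-G, with any $\delta$, has $f(U_k)\to\max f$ linearly, but its angles do not tend to zero.
\item Corollary~\ref{cor:n}: for each $n\ge3$, no rule for choosing the pairs is globally convergent.
\end{itemize}
By contrast, a smaller search space for the rotation restores global convergence for all data (Proposition~\ref{prop:fix}).

The mechanism is as follows. The maximizers form a circle, which is traced out by rotations of the pair $(1,2)$. Near this circle, the Jacobi rotation of $(1,2)$ turns a small error vector $\zeta\in\RR^2$ onto a fixed line, and its angle depends on the direction of $\zeta$ rather than on its size. A convergent sequence must therefore keep $\zeta$ close to this line each time it rotates $(1,2)$. We show that no order of the other rotations can do so while reducing the error to zero.

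Until Corollary~\ref{cor:n}, $f$ denotes the cost of \eqref{eq:example}. The parameter $M$ is fixed, and is large enough for finitely many conditions that appear below.

\section{The cost function modulo its symmetry}\label{sec:geometry}

\subsection{Reduction to $2\times2$ matrices}
For a unit vector $\bu=(u_1,u_2,u_3)^{\T}$, put
\[
B(\bu)=\begin{bmatrix}p&y\\y^*&z\end{bmatrix},\qquad p=|u_2|^2,\quad y=u_2u_3^*,\quad z=|u_3|^2 .
\]
We write $B_i,p_i,y_i,z_i$ for the values at the column $\bu_i$. Then $B_1+B_2+B_3=I_2$ and $p_iz_i=|y_i|^2$. With $b=(1,1)$ and $P=\Diag(2,\frac72)$, we have
\[
\sum_\ell|\bu^{\HH}A^{(\ell)}\bu|^2=(1-p-z)(p+2z+2\,b\cdot y)+Mz^2+z\,b\cdot y+y\cdot Py .
\]
The linear terms sum to $3$ over the columns. Hence
\begin{equation}\label{eq:Q}
f=3+\sum_{i=1}^3Q(B_i),\qquad Q=Mz^2-(p+z)(p+2z)-(2p+z)\,b\cdot y+y\cdot Py,
\end{equation}
where $Q$ is regarded as a quadratic form on all Hermitian $2\times2$ matrices.

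The circle group acts by multiplying the first row of $U$ by a unimodular number. This action preserves $f$ and commutes with Givens rotations, and the word \emph{orbit} will refer to it. The triple $(B_1,B_2,B_3)$ determines the last two rows of $U$ up to column phases, so the orbits in $\tUN{3}$ correspond to the triples.\footnote{This is the correspondence between pairs of orthonormal vectors and polygons in $\RR^3$ used by Hausmann and Knutson \cite{HK97}. The traceless parts of the $B_i$ are the edges of a triangle of fixed perimeter.} An orbit of stationary points is \emph{nondegenerate} if the kernel of the Hessian is its tangent space.

Let $V$ be the submatrix of $U$ in rows $2,3$ and columns $i,j$. A rotation of this pair preserves $B_i+B_j=VV^{\HH}$. After the rotation,
\begin{equation}\label{eq:pair}
B_i-B_j=V\Omega V^{\HH},\qquad f=\text{const}+\tfrac12Q(V\Omega V^{\HH}),
\end{equation}
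where $\Omega=\Psi\Diag(1,-1)\Psi^{\HH}$. Give the traceless Hermitian matrices the squared norm $-\det$. Then $\Omega$ runs through their unit sphere, and it is the image of $\br$ under a linear isometry. A rotation of angle $\theta$ moves $\Omega$ by the angle $2\theta$.

\subsection{Coordinates near the maxima}
Let $\mathcal C$ be the orbit on which $\bu_3=\be_3$ and $p_1=p_2=\frac12$. Near $\mathcal C$, the quantities $y_1$, $y_2$ and $p_2-p_1$ are analytic coordinates on the set of triples. Indeed, $z_i=|y_i|^2/p_i$ for $i=1,2$, and the equation $\det(I_2-B_1-B_2)=0$ determines $p_1+p_2$ by the implicit function theorem. We use the equivalent coordinates $x=(a,\zeta,\eta)\in\RR^2\times\RR^2\times\RR$, where
\begin{equation}\label{eq:coords}
a=y_1+y_2,\qquad \eta=\frac{p_2-p_1}{l^2},\qquad
\zeta=\frac{y_1-y_2+\eta a}{l\sqrt{1-\eta^2}},\qquad l=\sqrt{p_1+p_2}.
\end{equation}
The orbit $\mathcal C$ is $x=0$. To first order, $\zeta=y_1-y_2$ and $\eta=p_2-p_1$.

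\begin{lemma}\label{lem:expansion}
Put $m=4M-7$, $X=\Diag(m,m-\frac92)$ and $Y=\Diag(m,m-\frac32)$. Then
\begin{equation}\label{eq:expansion}
f=M+\tfrac12-\tfrac12\left(a\cdot Xa+\zeta\cdot Y\zeta-2\eta\,b\cdot\zeta+\eta^2\right)+O(|x|^3).
\end{equation}
\end{lemma}
\begin{proof}
We have $y_3=-a$. Up to $O(|x|^3)$, we also have $z_1+z_2=|a|^2+|\zeta|^2$ and $p_3=|a|^2$. To the same accuracy, for any symmetric $S$,
\begin{align*}
\textstyle\sum z_i^2&=1-2|a|^2-2|\zeta|^2,&
\textstyle\sum p_i^2&=\tfrac12-|a|^2+\tfrac12\eta^2,\\
\textstyle\sum y_i\cdot Sy_i&=\tfrac32\,a\cdot Sa+\tfrac12\,\zeta\cdot S\zeta,&
\textstyle\sum(2p_i+z_i)y_i&=-\eta\zeta .
\end{align*}
Substitute these in \eqref{eq:Q}, using $(p_i+z_i)(p_i+2z_i)=p_i^2+3|y_i|^2+2z_i^2$.
\end{proof}

\subsection{Stationary points}
Let $\mathcal K\subset\tUN{3}$ be the set of stationary points at which at least one pair is optimal. By (F2), it contains every stationary accumulation point of every Jacobi sequence.

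\begin{lemma}\label{lem:stationary}
For large $M$, the set $\mathcal K$ is a finite union of nondegenerate orbits. At each of its points, after a permutation of the columns, the following hold.
\begin{itemize}
\item[(i)] The pairs $(1,3)$ and $(2,3)$ are regular, and the restriction of the Hessian to $E_{13}\oplus E_{23}$ is nonsingular.
\item[(ii)] Either the point lies on $\mathcal C$, or the pair $(1,2)$ is not optimal.
\end{itemize}
\end{lemma}
The proof is a perturbation argument in $1/M$ and is given in Appendix~\ref{app}. A local maximum of a quadratic form on a sphere is global, so all pairs are optimal at a local maximum of $f$. Hence the local maxima are exactly the points of $\mathcal C$ and of its permuted copies, and $\max f=M+\frac12$.

\section{Finding Jacobi rotations near the maxima}\label{sec:rotations}

\subsection{The degenerate pair}
The matrix $P+bb^{\T}=\left[\begin{smallmatrix}3&1\\1&9/2\end{smallmatrix}\right]$ has the eigenvalues $5$ and $\frac52$. We normalize its leading eigenvector as
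\[
c=(\tfrac13,\tfrac23),\qquad b\cdot c=1,\qquad \hat c=c/|c| .
\]

\begin{lemma}\label{lem:12}
There is an analytic map, defined near $0\in\RR^2\times\RR$, of the form
\[
\Sigma(a,\rho)=\big(a,\ \rho\,\chi(a,\rho),\ \rho\,\alpha(a,\rho)\big),\qquad
|\chi|=1,\quad\chi(0)=\hat c,\quad\alpha(0)=b\cdot\hat c,
\]
with the following properties near $\mathcal C$.
\begin{itemize}
\item[(i)] Every Jacobi rotation of $(1,2)$ sends $x$ to $\Sigma(a,\pm|\zeta|)$. If $\zeta\ne0$, the largest eigenvalue of $\Gamma$ is simple, and the two signs correspond to the two orderings of the optimal basis.
\item[(ii)] If $x$ and the angle of the rotation tend to zero, then $\zeta=\pm|\zeta|(\hat c+o(1))$, with the same sign as in (i).
\end{itemize}
\end{lemma}
\begin{proof}
In \eqref{eq:pair}, factor $V=TW$ with $W$ unitary and $T$ lower triangular, and write
\[
T=\begin{bmatrix}l&0\\a^*/l&\rho\end{bmatrix},\quad\rho\ge0,\qquad
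W\Omega W^{\HH}=\begin{bmatrix}-\omega_0&\omega\\\omega^*&\omega_0\end{bmatrix},\quad\omega_0^2+|\omega|^2=1 .
\]
The rotation leaves $T$ unchanged. The equation $\det(I_2-TT^{\HH})=0$ makes $l$ an analytic function of $(a,\rho^2)$. The entries of $B_1-B_2$ are
\begin{gather*}
p_1-p_2=-l^2\omega_0,\qquad y_1-y_2=l\rho\omega-\omega_0a,\\
z_1-z_2=(\rho^2-|a|^2/l^2)\,\omega_0+2\,a\cdot(\rho\omega)/l .
\end{gather*}
Comparison with \eqref{eq:coords} gives the exact relations
\begin{equation}\label{eq:polar}
\eta=\omega_0,\qquad\zeta=\rho\,\omega/|\omega|,\qquad|\zeta|=\rho .
\end{equation}
The entries above are linear in $(\omega_0,\rho\omega)$. Hence
\begin{equation}\label{eq:form12}
Q(B_1-B_2)=-h\,\omega_0^2+2\rho\,\omega_0\,b'\cdot\omega+\rho^2\,\omega\cdot P'\omega,
\end{equation}
where $h,b',P'$ are analytic in $(a,\rho^2)$ and equal $1,b,P$ at the origin.

We look for a unit eigenvector $(\rho\alpha,\omega)$ of \eqref{eq:form12} with eigenvalue $\rho^2\lambda$. It suffices to solve
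\[
-h\alpha+b'\cdot\omega=\rho^2\lambda\alpha,\qquad
\alpha b'+P'\omega=\lambda\omega,\qquad
\rho^2\alpha^2+|\omega|^2=1 .
\]
At $(a,\rho)=0$ this system reads $\alpha=b\cdot\omega$, $(P+bb^{\T})\omega=\lambda\omega$, $|\omega|=1$. Both eigenvalues are simple, so both solutions continue analytically. The eigenvalues of \eqref{eq:form12} are therefore $\rho^2(5+o(1))$, $\rho^2(\frac52+o(1))$ and $-1+o(1)$.

Define $\alpha$ and $\chi=\omega/|\omega|$ from the solution with $\omega(0)=\hat c$. Both are even in $\rho$. For $\rho>0$, statement (i) now follows from \eqref{eq:polar}. For $\rho=0$, the maximizers are the points with $\omega_0=0$, and all of them have the coordinates $\Sigma(a,0)$.

Finally, if the angle tends to zero, the old and the new values of $\omega$ differ by $o(1)$. Together with \eqref{eq:polar}, this gives (ii).
\end{proof}

\subsection{The regular pairs}
Define $\iota_1d=(d,d,0)$ and $\iota_2d=(d,-d,0)$ for $d\in\RR^2$, and put
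\[
g=Y\zeta-\eta b,\qquad R=(X+Y)^{-1}(X-Y)=\Diag(r_1,r_2),\qquad r_1=0,\quad r_2=-\frac{3}{2m-6}.
\]

\begin{lemma}\label{lem:cross}
Near $\mathcal C$, the Jacobi rotation of $(i,3)$, $i=1,2$, acts on the coordinates as
\[
J_i(x)=x+\big(\iota_i+O(|x|)\big)\,d_i(x).
\]
Here $d_i$ is analytic with values in $\RR^2$, $d_i\circ J_i=0$, and
\begin{equation}\label{eq:d}
\begin{aligned}
d_1(x)&=-(X+Y)^{-1}(Xa+g)+O(|x|^2),\\
d_2(x)&=-(X+Y)^{-1}(Xa-g)+O(|x|^2).
\end{aligned}
\end{equation}
Moreover, if $\{i,j\}=\{1,2\}$ and $d_j(x)=0$, then
\begin{equation}\label{eq:residual}
d_j(J_i(x))=\big(-R+O(|x|)\big)\,d_i(x).
\end{equation}
\end{lemma}
\begin{proof}
Take $i=1$; the other case is the same. For the pair $(1,3)$ the matrix $V$ is invertible, since $VV^{\HH}=\Diag(\frac12,1)$ on $\mathcal C$. So small rotations sweep out the surface of triples with the given $B_2$. This surface is parametrized by $y_1$, and at $x=0$ its tangent map is $\iota_1$, because $p_1+p_2=1+O(|x|^2)$.

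By \eqref{eq:expansion}, the Hessian of $f$ along this surface at $x=0$ is $-(X+Y)$, so the pair is regular. Let $d_1$ be the change in $y_1$. Then \eqref{eq:d} follows from \eqref{eq:expansion} and the implicit function theorem. Since $Dd_j(0)\,\iota_i=-R$, the mean value theorem applied to $d_j(J_i(x))-d_j(x)$ gives \eqref{eq:residual}.
\end{proof}

\begin{remark}\label{rem:uniform}
For large $M$ we have $|r_2|<\frac14$. By \eqref{eq:residual}, when $J_1$ and $J_2$ are applied alternately to a small $x$, the $q$th increment $d$ equals $(-R)^{q-1}$ times the first, up to $O(q2^{-q}|x|^2)$. Hence all the iterates are $O(|x|)$, and they differ from those of the linearized maps by $O(|x|^2)$, uniformly in the number of steps.
\end{remark}

\section{Exceptional starting points}\label{sec:null}

\subsection{Preimages of null sets}
A Jacobi rotation collapses two dimensions, so the preimage of a null subset of $\tUN{3}$ need not be null. We work instead with single columns, regarded as points of the projective plane $\CP$. A step keeps one column $\bu$ and replaces the other two by an optimal basis of $\bu^\perp$.

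\begin{lemma}\label{lem:null}
Let $\mathcal E\subset\CP$ be null. For almost every $U_0$, in every Jacobi sequence starting at $U_0$, no iterate has a column in $\mathcal E$, and every step has a unique optimal basis up to phases and order.
\end{lemma}
\begin{proof}
Let $\mathcal O\subset\CP$ be the open set of those $\bu$ for which $u_1\neq0$ and the eigenvalue problem \eqref{eq:Gamma} on $\bu^\perp$ has a simple largest eigenvalue. We first show that its complement, which is semialgebraic, has real dimension at most $2$.

The set $\{u_1=0\}$ has dimension $2$. If $u_1\ne0$, then $N=VV^{\HH}=I_2-B(\bu)$ is invertible. By \eqref{eq:pair}, the eigenvalue problem is then that of $Q$ relative to the form $-\det$ on the hyperplane
\[
\mathcal H_N=\{D=D^{\HH}:\ \tr(N^{-1}D)=0\}.
\]
A multiple eigenvalue $\lambda$ means that $Q_\lambda=Q+\lambda\det$ has rank at most $1$ on $\mathcal H_N$. In that case $Q_\lambda$ is singular on the whole four-dimensional space, which leaves at most four values of $\lambda$.

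The restriction of $Q_\lambda$ to $\{y=0\}$ is $-p^2+(\lambda-3)pz+(M-2)z^2$, which has rank $2$. So a singular $Q_\lambda$ has rank $2$ or $3$, and $\mathcal H_N$ must contain its kernel, since otherwise the rank would not drop. In rank $2$, such hyperplanes form a one-parameter family. In rank $3$, the hyperplane must also be tangent to the conic $Q_\lambda=0$ in the quotient by the kernel, which again leaves at most one parameter. The hyperplane $\mathcal H_N$ determines $N$, because the largest eigenvalue of $N$ is $1$, and $N$ determines $\bu$ up to the circle action. This proves the dimension bound. It follows that $\mathcal O$ is connected and has full measure.

The pairs $(\bu,\bu')$, where $\bu\in\mathcal O$ and $\bu'$ belongs to the optimal basis of $\bu^\perp$, form an analytic double cover of $\mathcal O$. Consider the analytic map $\Phi(\bu,\bu')=\bu'$ on this cover. Take for $\bu$ the third column of a point near $\mathcal C$ with $\rho=|\zeta|>0$. The map $\Phi$ commutes with the circle action, which is free near $\bu$ and near $\bu'$. The two orbit spaces have the coordinates $(a,\rho)$ and $(y_1,p_1)$. By Lemma~\ref{lem:12}, the two branches of $\Phi$ induce the maps
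\[
(a,\rho)\longmapsto\tfrac12\big(a\pm\rho\hat c,\ 1\mp\rho\,b\cdot\hat c\big)+\text{analytic terms of higher order}.
\]
Both are local diffeomorphisms, since $b\cdot\hat c\ne0$. Every component of the cover contains a point above $\bu$. By analyticity, the Jacobian of $\Phi$ vanishes only on a null set, and so preimages of null sets under $\Phi$ are null.

Put $\mathcal E_0=\mathcal E\cup(\CP\setminus\mathcal O)$. Obtain $\mathcal E_{j+1}$ from $\mathcal E_j$ by adding all $\bu\in\mathcal O$ whose optimal basis meets $\mathcal E_j$. The union $\mathcal E_\infty$ of these sets is null, so almost every $U_0$ has no column in it. This property is preserved by every Jacobi rotation.
\end{proof}

\subsection{Sequences that use two pairs}
We need the following consequence of the center-stable manifold theorem, in which the map need not be invertible.

\begin{lemma}[{\cite[Theorem 5.1]{HPS77}; see \cite[Theorem 5]{MB25}}]\label{lem:csm}
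Suppose that the differential of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$. Then the fixed point has a neighborhood such that the points whose iterates all stay in it form a null set.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\overline U\in\mathcal K$, with the columns ordered as in Lemma~\ref{lem:stationary}, and let $F=J_{23}\circ J_{13}$. There are a neighborhood $\mathcal V$ of $\overline U$ and a null set $\mathcal E\subset\CP$ with the following property. If the points $F^k(U)$, $k\ge0$, stay in $\mathcal V$ and converge to a stationary point, then the second column of $U$ lies in $\mathcal E$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the set of such $U$. We first show that it is null when $\mathcal V$ is small. Let $H=(H_{ij})_{i,j=1}^2$ be the restriction of the Hessian of $-f$ to $E=E_{13}\oplus E_{23}$, in block form. Since $H$ is nonsingular, the equations $\Lambda_{13}=\Lambda_{23}=0$ define near $\overline U$ an analytic surface $\mathcal N$ transversal to $E$. It consists of fixed points of $F$.

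The differential $DF(\overline U)$ preserves $E$ and acts there as a block Gauss--Seidel sweep for $H$. Its eigenvalues on $E$ are $0$, $0$ and the squared singular values of $H_{11}^{-1/2}H_{12}H_{22}^{-1/2}$. None of them equals $1$, because $H$ is nonsingular. If one exceeds $1$, then $\mathcal W$ is null by Lemma~\ref{lem:csm}.

Otherwise, choose analytic coordinates $(v,w)$ with $\mathcal N=\{w=0\}$. In a suitable norm, $(v',w')=F(v,w)$ satisfies $|w'|\le\vartheta|w|$ and $|v'-v|=O(|w|)$, with $\vartheta<1$, on a complex neighborhood of $\overline U$. So $F^k$ converges uniformly on a smaller complex neighborhood to an analytic retraction onto $\mathcal N$. This retraction is a submersion near $\overline U$. The stationary points near $\overline U$ lie on one orbit, which is null in the surface $\mathcal N$. Hence $\mathcal W$ is null in this case too.

For $U\in\mathcal V$, the point $J_{13}(U)$ depends only on $\bu_2$. Thus $\mathcal W$ is the intersection of the open set $\mathcal V$ with a union of fibers of $U\mapsto\bu_2$. By Fubini's theorem, its image in $\CP$ is null.
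\end{proof}

\section{Divergence results}\label{sec:main}

\subsection{Preliminary result: sequences with vanishing angles}
The next proposition treats all orders at once.

\begin{proposition}\label{prop:key}
Let $M$ be large. Consider a Jacobi sequence that approaches $\mathcal C$ without reaching it, and whose angles tend to zero. Then the pair $(1,2)$ is used only finitely often.
\end{proposition}
\begin{proof}
Suppose that $(1,2)$ is used infinitely often. Rotating the same pair twice in a row does not change $x$ the second time, so we delete repetitions. Since $x$ is not eventually constant, a tail of the sequence splits into infinitely many \emph{rounds}. A round consists of one rotation of $(1,2)$, followed by $q\ge1$ steps that alternate between $J_1$ and $J_2$. Put $\sigma=1$ if the first of these $q$ steps uses the pair that ended the previous round, and $\sigma=-1$ otherwise. Let $\xi_j\neq0$ be the value of $x$ at the start of round $j$.

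We will use the constants
\[
\nu_i=\frac{b_i}{Y_{ii}c_i},\qquad\mu_i=\frac{1-r_i}2\,\nu_i\qquad(i=1,2).
\]
With $\varepsilon=3/m$, they satisfy, as $M\to\infty$,
\begin{equation}\label{eq:asymp}
\nu_1=\varepsilon,\qquad\nu_2\sim\frac\varepsilon2,\qquad\mu_1=\frac\varepsilon2,\qquad\mu_2\sim\frac\varepsilon4,\qquad r_2\sim-\frac\varepsilon2 .
\end{equation}
The symbol $o(\cdot)$ below refers to $j\to\infty$ with $M$ fixed.

\emph{Step 1: limit directions.}
The point $\xi_j$ is a zero of $d_1$ or $d_2$, and it is followed by a rotation of $(1,2)$ with a small angle. By \eqref{eq:d} and Lemma~\ref{lem:12}(ii), every accumulation point of $\xi_j/|\xi_j|$ has the form
\begin{equation}\label{eq:limit}
(a,\,tc,\,s),\qquad Xa=\mp g,\qquad g=tYc-sb,
\end{equation}
where the upper sign corresponds to $d_1$. In particular, $(s,t)\ne(0,0)$. We call $s/t\in\RR\cup\{\infty\}$ a \emph{limit ratio}. Note that
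\begin{equation}\label{eq:gi}
g_i=Y_{ii}c_i\,(t-\nu_is).
\end{equation}

\emph{Step 2: one round.}
From any infinite set of rounds, extract a subsequence with the following properties:
\begin{itemize}
\item $\sigma$ and the last pairs of the rounds $j-1$ and $j$ are constant;
\item $q$ is constant or tends to $\infty$;
\item $\xi_j/|\xi_j|$, $\xi_{j+1}/|\xi_j|$ and $\xi_{j+1}/|\xi_{j+1}|$ converge.
\end{itemize}
This is possible because $\xi_{j+1}=O(|\xi_j|)$ by Lemma~\ref{lem:12} and Remark~\ref{rem:uniform}. Let $\tau_{\rm in}=s/t$ and $\tau_{\rm out}$ be the ratios of the first and the third limit. By Remark~\ref{rem:uniform}, the second limit can be computed from the linearized maps.

The rotation of $(1,2)$ sends \eqref{eq:limit} to $(a,tc,t)$, and so changes $g$ to $g^+=t(Yc-b)$. By \eqref{eq:d} and \eqref{eq:limit}, the next step changes $g^+$ to $(X+Y)^{-1}(Xg^++\sigma Yg)$. Each further step multiplies this vector by $R$. None of the $q$ steps changes $\eta$. By Lemma~\ref{lem:12}(ii) applied to round $j+1$, the limit of $\xi_{j+1}/|\xi_j|$ is therefore of the form $(a',t'c,t)$. Using \eqref{eq:gi}, we obtain the two equations
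\begin{equation}\label{eq:round}
t'-\nu_it=r_i^{\,q-1}\beta_i,\qquad
\beta_i=\frac{1+r_i}2(1-\nu_i)\,t+\sigma\,\frac{1-r_i}2\,(t-\nu_is)\qquad(i=1,2),
\end{equation}
with the conventions $0^0=1$ and $r_i^\infty=0$. If $t\ne0$, then $\tau_{\rm out}=t/t'$.

\emph{Step 3: there are at most three limit ratios.}
We distinguish three cases.

(a) Let $q=1$ and $\sigma=1$. Then \eqref{eq:round} reads $t'=t+\mu_i(t-s)$. Since $\mu_1\ne\mu_2$, we get $s=t=t'\neq0$. So $\tau_{\rm in}=\tau_{\rm out}=1$.

(b) Let $q=1$ and $\sigma=-1$. Then \eqref{eq:round} reads $t'=r_it+\mu_i(t+s)$, so $(\mu_1-\mu_2)(t+s)=r_2t$. This forces $t\ne0$, and by \eqref{eq:asymp},
\[
\tau_{\rm in}=\frac{r_2}{\mu_1-\mu_2}-1\sim-3,\qquad
\tau_{\rm out}=\tau_*:=\frac{\mu_1-\mu_2}{\mu_1r_2}\sim-\frac1\varepsilon .
\]

(c) Let $2\le q\le\infty$. Since $r_1=0$, \eqref{eq:round} gives
\begin{equation}\label{eq:long}
t'=\nu_1t,\qquad(\nu_1-\nu_2)\,t=r_2^{\,q-1}\beta_2 .
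\end{equation}
If $t\ne0$, then $\tau_{\rm out}=1/\varepsilon$. We claim that the same holds if $t=0$.

Let $d^{(1)},\ldots,d^{(q)}$ be the increments $d_i$ used in the round. Let $d^{(q+1)}$ be the increment that would be used at $\xi_{j+1}$ if the alternation continued. When $t=0$, the vector $d^{(1)}/|\xi_j|$ tends to $\pm s(X+Y)^{-1}b$, whose second entry is nonzero. By \eqref{eq:residual}, $d^{(k+1)}=(-R+o(1))\,d^{(k)}$ uniformly in $k$, where $R=\Diag(0,r_2)$ and $r_2\neq0$. By induction, the ratio of the first entry of $d^{(k)}$ to its second entry is $o(1)$, uniformly for $2\le k\le q+1$.

By \eqref{eq:d}, the vector $d^{(q+1)}/|\xi_{j+1}|$ tends to $\pm2(X+Y)^{-1}\hat g$, where $\hat g$ is the value of $g$ at the limit of $\xi_{j+1}/|\xi_{j+1}|$. So $\hat g_1=0$. By \eqref{eq:gi}, this means $\tau_{\rm out}=1/\nu_1=1/\varepsilon$, as claimed.

Every limit ratio occurs as $\tau_{\rm out}$ for a suitable subsequence. Hence all limit ratios, and in particular all values of $\tau_{\rm in}$, belong to $\{1,\ 1/\varepsilon,\ \tau_*\}$.

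\emph{Step 4: only case (a) occurs.}
For large $M$, none of these three numbers is close to $-3$. This excludes (b). In case (c) we now know that $t\ne0$, and \eqref{eq:long} gives
\begin{equation}\label{eq:contra}
\frac{\nu_1-\nu_2}{r_2}=r_2^{\,q-2}\left[\frac{1+r_2}2(1-\nu_2)+\sigma\,\frac{1-r_2}2-\sigma\mu_2\tau_{\rm in}\right].
\end{equation}
As $M\to\infty$, the left-hand side tends to $-1$, and the three possible values of $\mu_2\tau_{\rm in}$ tend to $0$ and $\pm\frac14$. So, for large $M$, the bracket lies in $[-\frac13,\frac43]$. Since $|r_2|<\frac14$, the right-hand side of \eqref{eq:contra} is at least $-\frac13$ for every $q\ge2$. This excludes (c).

Thus all but finitely many rounds have $q=1$ and $\sigma=1$, and the only limit ratio is $1$.

\emph{Step 5: the remaining order stalls.}
The sequence now alternates between $(1,2)$ and one other pair. We take this pair to be $(1,3)$; the pair $(2,3)$ leads to the same recursion \eqref{eq:stall} below. A direction \eqref{eq:limit} with $s=t$ is fixed by both linearized steps. So the displacements in round $j$ are $o(|\xi_j|)$, while $|\zeta|$ is comparable to $|\xi_j|$. In particular, the sign in Lemma~\ref{lem:12} is eventually constant.

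With this sign, put $J_0(x)=\Sigma(a,\pm|\zeta|)$. Then $J_0\circ J_0=J_0$. On the segments joining consecutive iterates, $J_0$ is differentiable, and its differential tends to
\[
(a,\zeta,\eta)\longmapsto(a,\ \Pi\zeta,\ b\cdot\Pi\zeta),\qquad\Pi=\hat c\hat c^{\T}.
\]
Let $d$ be the increment of $J_1$ in one round. This step starts at a fixed point of $J_0$ and moves it by $\iota_1d+o(|d|)$. Hence the next application of $J_0$ moves the iterate by
\[
\big(0,\ -(I_2-\Pi)d,\ b\cdot\Pi d\big)+o(|d|).
\]
That move starts at a zero of $d_1$. By \eqref{eq:d}, the next increment of $J_1$ is therefore
\begin{equation}\label{eq:stall}
(X+Y)^{-1}\big(Y(I_2-\Pi)+bb^{\T}\Pi\big)\,d+o(|d|).
\end{equation}
The matrix in \eqref{eq:stall} tends to $\frac12(I_2-\Pi)$ as $M\to\infty$. So, for large $M$, the increments eventually shrink by a factor of at most $\frac34$ per round. The total displacement from round $j$ onwards is then $o(|\xi_j|)$. This contradicts $x\to0$.
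\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $f$ be the cost \eqref{eq:problem} of the matrices \eqref{eq:example}, with $M$ sufficiently large. There is a null set $\mathcal Z\subset\UN{3}$ such that the following hold for every $U_0\notin\mathcal Z$.
\begin{itemize}
\item[(i)] No Jacobi sequence starting at $U_0$ converges to a stationary point of $f$.
\item[(ii)] Every Jacobi sequence starting at $U_0$ that uses each pair infinitely often diverges.
\end{itemize}
\end{theorem}
\begin{proof}
Cover the compact set $\mathcal K$ by finitely many neighborhoods from Lemma~\ref{lem:two}. Let $\mathcal E$ be the union of the corresponding null sets and of the set of all columns of points of $\mathcal K$. Since $\mathcal K$ is a finite union of orbits, $\mathcal E$ is null. Let $\mathcal Z$ be the exceptional set given by Lemma~\ref{lem:null}.

(i) Suppose that a Jacobi sequence with $U_0\notin\mathcal Z$ converges to a stationary point $\overline U$. Then $\overline U\in\mathcal K$,\ the angles tend to zero, and no iterate lies in $\mathcal K$. Order the columns as in Lemma~\ref{lem:stationary}.

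The pair $(1,2)$ is used only finitely often. If $\overline U\notin\mathcal C$, this follows from (F2) and Lemma~\ref{lem:stationary}(ii). If $\overline U\in\mathcal C$, it follows from Proposition~\ref{prop:key}. The sequence is not eventually constant, so by (F1) both other pairs are used infinitely often. After repetitions are deleted, a tail of the sequence is produced by iterating $J_{23}\circ J_{13}$. By Lemma~\ref{lem:two}, some iterate has a column in $\mathcal E$, which is a contradiction.

(ii) By (F2), all pairs would be optimal at the limit. The limit would then be stationary, contrary to (i).
\end{proof}

Part (ii) covers the cyclic order used in \cite{CS93,CS96} and, almost surely, the uniformly random order. For the gradient-based order we can say more.

\begin{theorem}\label{thm:G}
Let $f$ and $\mathcal Z$ be as in Theorem~\ref{thm:main}. Consider any run of Jacobi-G, with any $\delta$, that starts at $U_0\notin\mathcal Z$. Then
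\begin{itemize}
\item[(i)] $f(U_k)\to\max f$ and $\grad f(U_k)\to0$, both at a linear rate;
\item[(ii)] the angles of the rotations do not tend to zero, and so $U_k$ diverges.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f_\infty=\lim f(U_k)$. By \eqref{eq:ascent} and (F2), all accumulation points lie in $\mathcal K$. Its orbits are nondegenerate, so $f_\infty-f(U_k)=O(\|\grad f(U_k)\|^2)$ for large $k$. Together with \eqref{eq:ascent}, this shows that $f_\infty-f(U_k)$ and $\|\grad f(U_k)\|$ decay geometrically.

(i) Suppose that $f_\infty<\max f$. By Lemma~\ref{lem:stationary}, every pair that is optimal at an accumulation point is regular there. By (F1), (F2) and compactness, the angles are eventually $O(\|\grad f(U_k)\|)$. They are therefore summable, and $U_k$ converges to a stationary point. This contradicts Theorem~\ref{thm:main}.

(ii) Suppose that the angles tend to zero. By (i), the iterates then approach a single permuted copy of $\mathcal C$, which we may take to be $\mathcal C$. They do not reach it, by the choice of $\mathcal Z$. By Proposition~\ref{prop:key}, only the regular pairs $(1,3)$ and $(2,3)$ are eventually used. The angles are again summable, and we obtain the same contradiction.
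\end{proof}

\begin{remark}
The convergence theorem \cite[Theorem 7.4]{ULC20} assumes that the Hessian is negative definite on every $E_{ij}$ at some accumulation point. On $\mathcal C$ this fails for just one pair, and in just one direction. Hence the assumption cannot be replaced by the Morse--Bott property, even at a global maximum.
\end{remark}

For $n=2$, a single rotation solves \eqref{eq:problem}. All larger dimensions inherit the obstruction.

\begin{corollary}\label{cor:n}
For every $n\ge3$ there are at most six Hermitian $n\times n$ matrices and a starting point from which no Jacobi sequence converges to a stationary point.
\end{corollary}
\begin{proof}
Pad the five Hermitian matrices with zeros, and add $\Diag(0,0,0,1,\ldots,n-3)$. Consider a point $U\oplus I_{n-3}$ and a pair $(i,j)$ with $j>3$. The corresponding $2\times2$ submatrices of all the rotated matrices are diagonal, and the last one has distinct entries. So the only Jacobi rotation of this pair is the identity. The other pairs act on $U$ as before. Start at $U_0\oplus I_{n-3}$ with $U_0\notin\mathcal Z$ nonstationary, and apply Theorem~\ref{thm:main}.
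\end{proof}

\begin{remark}
For a unit vector, $|\bu^{\HH}A\bu|^2=\sum_j|(\bu^{\HH}A\bu)\,u_j|^2$. Thus $f$ is also the cost of jointly diagonalizing several third-order tensors. It is also the trace of a rotated Hermitian fourth-order tensor \cite[Section 4.4]{ULC20}. The results therefore apply to these two problems as well.
\end{remark}

\subsection{A rotation that restores convergence}
Since no order helps, the rotation has to be changed. It is enough to fix $\phi$ from the gradient and to optimize over $\theta$ alone. This reduces each step to the real situation, and the proof below is the argument of \cite{LUC18}. It uses the following result \cite[Theorem 2.3]{SU15}. Let $f$ be analytic on an analytic submanifold, and suppose that, for some $\kappa'>0$ and all $k$,
\[
f(U_{k+1})-f(U_k)\ge\kappa'\|\grad f(U_k)\|\,\|U_{k+1}-U_k\|,
\]
and that $U_{k+1}=U_k$ whenever $\grad f(U_k)=0$. Then any accumulation point of the sequence is its limit.

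\begin{proposition}\label{prop:fix}
Let $f$ be any cost of the form \eqref{eq:problem}. At each nonstationary iterate, choose a pair satisfying \eqref{eq:G}. Choose $\phi$ to maximize the derivative of the cost with respect to $\theta$ at $\theta=0$, and then maximize the cost over $|\theta|\le\pi/4$. At a stationary iterate, do not move. Then the iterates converge to a stationary point, for every starting point.
\end{proposition}
\begin{proof}
By \eqref{eq:Gamma}, the cost along the chosen curve is $h(\theta)=h_0+h_1\cos4(\theta-\theta_*)$, where $0<h_1\le\max f$ and $|\theta_*|\le\pi/4$. The gain is $2h_1\sin^22\theta_*$, and
\[
\sqrt2\,\delta\,\|\grad f(U_k)\|\le2|\Lambda_{ij}|=h'(0)\le8h_1|\sin2\theta_*| .
\]
We have $|\sin2\theta_*|\ge4|\theta_*|/\pi$ and $\|U_{k+1}-U_k\|\le\sqrt2\,|\theta_*|$. So the quoted result applies with $\kappa'=\delta/\pi$. The gain is also at least $h'(0)^2/(32h_1)$, which shows that the gradient tends to zero.
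\end{proof}

\section{Discussion}
For real joint diagonalization, a suitable order of the exact Jacobi rotations always gives convergence to a stationary point. We have shown that for complex joint diagonalization there may be no such order. The difference comes from the second parameter of a complex Givens rotation. The cost can be curved in one direction of the plane $E_{12}$, so that this pair has to be rotated, and flat in the other, so that the exact maximizer moves a long way each time. A globally convergent Jacobi-type method on the unitary group must therefore sometimes use a rotation that is not optimal.

The example is not generic, since it has a circle symmetry. Some degeneracy is necessary, by \cite[Theorem 7.4]{ULC20}. We have not computed an explicit threshold for $M$. For $n>3$, the starting points of Corollary~\ref{cor:n} form a null set, and we do not know whether all orders can fail on a set of positive measure. It is also open whether five Hermitian matrices are needed, and in particular whether the same phenomenon occurs for a single complex matrix.

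Finally, all accumulation points of a run in Theorem~\ref{thm:G} lie on one circle of maximizers. The example thus leaves open the weaker question from \cite{ULC20} of whether the accumulation points of Jacobi-G always lie on one critical manifold.

\appendix
\section{Proof of Lemma~\ref{lem:stationary}}\label{app}
By \eqref{eq:Q}, $f=Mf_0+f_1$, where $f_0=z_1^2+z_2^2+z_3^2$ and $f_1$ does not depend on $M$.

\emph{The leading term.}
The gradient of $f_0$ in the plane $E_{ij}$ is a nonzero constant multiple of $(z_i-z_j)U_{3i}^*U_{3j}$. Up to permutations of the columns, the stationary set of $f_0$ therefore consists of the sets $\mathcal S_1,\mathcal S_2,\mathcal S_3$ on which $(z_1,z_2,z_3)$ equals $(0,0,1)$, $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. For large $M$, all stationary points of $f$ are close to these sets.

A rotation can replace $(z_i,z_j)$ by $(z_i+z_j,0)$. Hence, for large $M$, no pair is optimal near $\mathcal S_3$, and $(1,2)$ is not optimal near $\mathcal S_2$. To second order,
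\begin{equation}\label{eq:f0}
\begin{aligned}
f_0&=1-2|U_{31}|^2-2|U_{32}|^2&&\text{near }\mathcal S_1,\\
f_0&=\tfrac12-|U_{33}|^2+\tfrac12(z_1-z_2)^2&&\text{near }\mathcal S_2 .
\end{aligned}
\end{equation}
On both compact manifolds, the Hessian of $f_0$ is thus nonsingular in the normal directions. It is also negative definite on each of $E_{13}$ and $E_{23}$. So $(1,3)$ and $(2,3)$ are regular at all nearby stationary points of $f$.

\emph{Reduction.}
Let $\mathcal S$ be $\mathcal S_1$ or $\mathcal S_2$, and take a tubular neighborhood of $\mathcal S$ that is invariant under the circle action. By the implicit function theorem, the derivative of $f$ along the normal fibers vanishes exactly on an invariant graph over $\mathcal S$, at distance $O(1/M)$ in every $C^k$ norm. The stationary points of $f$ in the neighborhood are those of its restriction to this graph. That restriction is $\text{const}+f_1|_{\mathcal S}+O(1/M)$ in the $C^2$ norm.

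We check below that $f_1|_{\mathcal S}$ has finitely many stationary orbits, all nondegenerate. The implicit function theorem, applied on a slice transversal to each orbit, then shows that $f$ has exactly one nondegenerate stationary orbit within $O(1/M)$ of each of them, and no others near $\mathcal S$.

\emph{The sphere $\mathcal S_1$.}
Here $f_1=\frac12-\frac12(p_2-p_1)^2$, and $p_2-p_1$ is a height function on the sphere. The stationary orbits are the equator and the two poles, and they are nondegenerate. The equator is $\mathcal C$, which is stationary for $f$ by Lemma~\ref{lem:expansion}.

At the stationary points of $f$ near the poles, $z_1+z_2=O(M^{-2})$. A rotation of $(1,2)$ there changes $Mf_0$ by $O(M^{-3})$ and can increase $f_1$ by $\frac12+O(1/M)$. So this pair is not optimal. Finally, by \eqref{eq:f0}, the Hessian of $f$ is negative definite on $E_{13}\oplus E_{23}$ near $\mathcal S_1$.

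\emph{The manifold $\mathcal S_2$.}
Its points are parametrized by the unit vectors $w=(w_1,w_2,0)^{\T}$, through $\bu_{1,2}=(\be_3\pm w)/\sqrt2$. The circle acts on $w_1$. Write $w_2=\sqrt v\,e^{\mathrm{i}\varphi}$. Then $y_1=-y_2=w_2/2$, $p_1=p_2=v/2$ and $p_3=1-v$. By \eqref{eq:Q},
\[
2f_1=2+w_2\cdot(I_2+P)w_2-3|w_2|^4=2+\psi(\varphi)\,v-3v^2,\qquad\psi(\varphi)=3+\tfrac32\sin^2\varphi .
\]
The stationary orbits are of three kinds.
\begin{itemize}
\item The orbit $w_2=0$. It is nondegenerate because $I_2+P$ is nonsingular.
\item The orbits with $\varphi\in\frac\pi2\mathbb Z$ and $v=\psi/6$. They are nondegenerate because the Hessian of $2f_1$ in $(v,\varphi)$ is $\Diag(-6,\pm3v)$.
\item The points with $w_1=0$ and $\varphi\in\frac\pi2\mathbb Z$, which are fixed by the circle. They are nondegenerate because $\psi''\ne0$ and the coefficient of $|w_1|^2$ in $2f_1$ is $6-\psi\ne0$.
\end{itemize}

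It remains to examine the Hessian on $E=E_{13}\oplus E_{23}$. Along $E$, the quantity $z_1-z_2$ is constant to first order. By \eqref{eq:f0}, the restriction of the Hessian of $f_0$ to $E$ therefore has rank $2$, and its kernel $E_0$ consists of the vectors of $E$ that are tangent to $\mathcal S_2$. Since $\bu_1^{\HH}\dot{\bu}_2=-\frac12w^{\HH}\dot w$, we have $E_0=\{\dot w:\ w^{\HH}\dot w=0\}$.

The Hessian of $f_1|_{\mathcal S_2}$ has a nonsingular restriction $H_0$ to $E_0$ at each stationary point. Indeed, if $w_1\ne0$, its kernel is spanned by $(\mathrm{i}w_1,0,0)^{\T}\notin E_0$, so $E_0$ is a complement of the kernel. If $w_1=0$, then $E_0$ is the $w_1$-plane, which was treated above.

Now consider the corresponding stationary point of $f$. The Hessian of $f/M$ is block diagonal with respect to the graph and the normal fiber. The space $E$ at this point has a basis within $O(1/M)$ of a basis adapted to $E_0\subset E$. In this basis, the restriction of the Hessian of $f/M$ to $E$ is
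\[
\begin{bmatrix}M^{-1}(H_0+o(1))&O(M^{-1})\\O(M^{-1})&H'+o(1)\end{bmatrix}\qquad(M\to\infty),
\]
where $H_0$ and $H'$ are nonsingular. Its Schur complement is $M^{-1}(H_0+o(1))$, so it is nonsingular for large $M$. \qed

\end{document}
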